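# ChebSkip: The Exact Worth of Each Client's Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In GradSkip (Maranjyan et al., 2025), coin tosses decide when each client stops its local training, so different clients do different amounts of work. We ask what such an allocation is worth. If client $i$ has condition number $\kappa_i$ and evaluates $K_i$ gradients per round, what is the best possible linear rate?

We work under the sector inequality, the only property of the losses that the GradSkip analysis needs, and determine the minimax rate exactly for all $\kappa_i$ and $K_i$. It is the threshold of a small semidefinite program. Unless one client outweighs all the others, it is also the root of an explicit scalar equation. For two or more clients with the same $\kappa$ and $K$, it equals
$$\frac{\zeta+\zeta^K}{1+\zeta^{K+1}},\qquad \zeta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
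The optimal local step turns out to be that of GradSkip, with the coins replaced by deterministic Chebyshev weights. We call the resulting method ChebSkip. An extension, ChebSkip+, attains the displayed rate for any convex regularizer, using one proximal step per $K$ gradients.

## 1 Introduction

In *federated learning*, $n$ clients train a common model on data that stays with its owners (McMahan et al., 2017). The task is
$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x).$$
With $F_i=\nabla f_i$, we seek a point $x_\star$ such that
$$\sum_{i=1}^nF_i(x_\star)=0.\tag{1}$$
We also allow operators $F_i$ that are not gradients, as in federated games. Distributed gradient descent communicates after every evaluation of the $F_i$. Local methods make several evaluations between communications.

### 1.1 Communication Costs

ProxSkip (Mishchenko et al., 2022) corrects local steps by a shift $h_i$ that learns $h_{i,\star}:=F_i(x_\star)$. It needs $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds, each with $\sqrt\kappa$ local steps on average. This order of rounds is necessary even with unlimited local work (Arjevani & Shamir, 2015). With exact local proximal steps, Peaceman–Rachford splitting contracts by $\zeta$ per round (Giselsson & Boyd, 2017; Pathak & Wainwright, 2020).

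### 1.2 Unequal Local Work

GradSkip uses the local step
$$h^+=\eta h+(1-\eta)F_i(x),\qquad x^+=x-\gamma\,(F_i(x)-h^+),\tag{2}$$
where $\eta\in\{0,1\}$ is a coin. Once $\eta=0$, the client is idle until the next communication. The method needs $O(\sqrt{\kappa_{\max}}\log\frac1\varepsilon)$ rounds, and client $i$ takes on the order of $\min\{\kappa_i,\sqrt{\kappa_{\max}}\}$ steps per round. More recently, Pasechnyuk-Vilensky & Takáč (2026) optimized the aggregation weights of local SGD with unequal step counts.

Such guarantees do not say what a given allocation can achieve at best. They also do not say whether $\eta$ should be a coin at all.

### 1.3 Local Training vs Momentum

For smooth strongly convex losses, Nesterov's method matches the round complexity of GradSkip with one gradient per round. Gradient sliding can further separate the costs of the summands (Kovalev & Borodich, 2024). However, these methods use inequalities between different iterates. GradSkip only compares each iterate with the solution, and therefore works under the following weaker condition.

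**Assumption 1 (Sector inequality).** There are $0<\mu<L_i$ and a solution $x_\star$ of (1) such that, for all $i$ and $x$,
$$\langle g-\mu\Delta,\ g-L_i\Delta\rangle\le0,\qquad \Delta=x-x_\star,\quad g=F_i(x)-h_{i,\star}.$$
We write $\kappa_i=L_i/\mu$.

Gradients of $\mu$-strongly convex, $L_i$-smooth functions satisfy this condition (see Lessard et al., 2016). So do many nonconvex losses and game operators. It implies
$$\langle g,\Delta\rangle\ge\mu\|\Delta\|^2,\qquad \langle g,\Delta\rangle\ge\|g\|^2/L_i.\tag{3}$$
Conversely, (3) implies Assumption 1 with constants $\mu/2$ and $2L_i$.

The GradSkip proof uses convexity and smoothness only to bound $-2\gamma\langle g,\Delta\rangle+\gamma^2\chi\|g\|^2$ by $-\gamma\mu\|\Delta\|^2$ when $\gamma\chi L_i\le1$. This bound follows from (3). Zhang et al. (2024) analyze ProxSkip under (3) with a common constant. These are the best guarantees we know for this class.

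### 1.4 Exactly Optimal Methods

On a single machine, exact optimality is known for contractive fixed-point problems (Park & Ryu, 2022) and under restricted secant and error bound conditions (Guille-Escuret et al., 2022). For stochastic federated variational inequalities, Novoselov et al. (2026) obtain bounds that match up to logarithms in one regime, and leave heterogeneous workers open. We know of no exact rate for heterogeneous clients with finitely many local steps.

We borrow three techniques. Reading a method off the multipliers of a semidefinite program follows Drori & Taylor (2020). Hiding a chain by a random rotation and a dead zone follows Woodworth & Srebro (2016). Turning oracle answers into gradients by small bumps follows Guille-Escuret et al. (2022).

## 2 Summary of Contributions

### 2.1 ChebSkip: The Optimal Rate for Every Allocation

We determine the minimax rate $r_\star$ for arbitrary $(\kappa_i,K_i)$, over all deterministic and randomized methods (Theorem 1). Step (2) with deterministic real weights $\eta$ achieves every rate above $r_\star$. Under an explicit balance condition, the rate and the weights have closed forms and $r_\star$ itself is attained (Theorem 2).

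### 2.2 How Much Each Client Must Compute

Order the clients so that $\kappa_1=\kappa_{\max}$. Theorem 3 shows that, up to universal constants, the number of rounds per unit of $\log\frac1\varepsilon$ is governed by
$$\frac1{1-r_\star}\asymp 1+\frac1n\sum_i\frac{\kappa_i}{K_i}+\sqrt{\frac1n\sum_{i\ge2}\kappa_i}.$$
In particular, $K_i=\lceil\kappa_i/\sqrt{\kappa_{\max}}\rceil$ steps suffice for the round complexity of GradSkip. A client with $\kappa_i=\sqrt{\kappa_{\max}}$ needs one step per round, where GradSkip prescribes about $\sqrt{\kappa_{\max}}/2$.

### 2.3 ChebSkip+: General Regularizers

The rate for identical clients carries over to composite problems with one proximal step per round (Theorem 4).

## 3 ChebSkip

### 3.1 Algorithm Structure

To a pair $(x,h)$ held by client $i$, associate the vector
$$s=\frac{(L_i+\mu)x-2h}{L_i-\mu}.\tag{4}$$
Each client has three scalar parameters $(\tau_i,b_i,c_{i,0})$. They define the quadratic forms
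$$V_{i,k}(x,h)=(\tau_i-c_{i,k})\|x\|^2-2b_i\langle x,s\rangle+c_{i,k}\|s\|^2,\qquad c_{i,k+1}=\tau_i-\frac{b_i^2}{c_{i,k}}.\tag{5}$$
The recursion for $c_{i,k}$ is the Chebyshev recurrence written for ratios of consecutive terms. We call the parameters *valid* if $b_i\ne0$ and $V_{i,0}$ is positive definite for every $i$.

> **Algorithm 1: ChebSkip**
>
> **Input:** valid parameters, a point $x_0$, and shifts with $\sum_ih_{i,0}=0$.
>
> **For** $t=0,1,\dots$:
>
> 1. Each client $i$ starts from $(x_t,h_{i,t})$. For $k=0,\dots,K_i-1$, it applies step (2) with
> $$\gamma=\frac2{L_i+\mu},\qquad \eta=\eta_{i,k}:=\frac{\kappa_i+1}{\kappa_i-1}\cdot\frac{c_{i,k}}{b_i}.$$
> Call the result $(\hat x_i,\hat h_i)$.
> 2. The server sets $(x_{t+1},h_{1,t+1},\dots,h_{n,t+1})$ to the minimizer of
> $$\sum_iV_{i,K_i}(x-\hat x_i,\ h_i-\hat h_i)\quad\text{subject to}\quad\sum_ih_i=0.$$

The server step is cheap. Eliminating the $h_i$ from its optimality conditions leaves a $2\times2$ linear system for $x$ and the Lagrange multiplier. Its right-hand side consists of two sums over the clients, so each client sends and receives two vectors per round.

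### 3.2 Local Computation

A local step does not decrease one fixed error measure. It passes a bound on $V_{i,k}$ to the next form $V_{i,k+1}$.

**Lemma 1 (Local steps; proof in Appendix B.1).** *For valid parameters, all $V_{i,k}$ are positive definite. Under Assumption 1, step $k$ of client $i$ satisfies*
$$V_{i,k+1}(x^+-x_\star,\ h^+-h_{i,\star})\le V_{i,k}(x-x_\star,\ h-h_{i,\star}).$$

The gain appears at the server. Define the Lyapunov function
$$\Psi_t:=\sum_iV_{i,0}(x_t-x_\star,\ h_{i,t}-h_{i,\star}).$$

**Lemma 2 (One round; proof in Appendix B.2).** *Let Assumption 1 hold. Suppose the parameters are valid and*
$$\sum_iV_{i,0}(x,h_i)\le r^2\sum_iV_{i,K_i}(x,h_i)\quad\text{whenever }\sum_ih_i=0.\tag{6}$$
*Then $\Psi_t\le r^{2t}\Psi_0$.*

### 3.3 Convergence Theory

A *method with budgets* $(K_i)$ works in rounds. In each round, client $i$ evaluates $F_i$ at no more than $K_i$ points. Each point may be any measurable function of a shared random seed, all answers from earlier rounds, and that client's earlier answers in the current round. There is no span restriction and no limit on message size. The minimax error after $T$ rounds is
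$$\mathcal E_T:=\sup_d\ \inf_{\text{methods}}\ \sup_{(F_i)}\ \mathbb E\|x_{\rm out}-x_\star\|,$$
where $(F_i)$ satisfies Assumption 1 with $\|x_\star\|\le1$. Put
$$\alpha_i:=\frac{\kappa_i-1}{\sum_j(\kappa_j+1)},\qquad\text{so that}\quad \sum_i\alpha_i<1.$$

**Definition 1 (Hard rates).** A pair $(x,s)$ in a Euclidean space $E$ is a *$(K,r)$-chain* if $E$ splits into $K$ orthogonal subspaces in which the components satisfy
$$\|s^{k+1}\|\le\|x^k\|\quad(1\le k<K),\qquad r\|s^1\|\le\|x^K\|.\tag{7}$$
A number $r\in(0,1)$ is *hard* if some $E$ contains vectors $x\ne0,s_1,\dots,s_n$ such that $x=\sum_i\alpha_is_i$ and each $(x,s_i)$ is a $(K_i,r)$-chain. The splitting may depend on $i$. Let $r_\star$ be the supremum of the hard numbers.

Hardness is a semidefinite feasibility problem with one $n\times n$ block and $\sum_iK_i$ blocks of size $2\times2$ (Appendix B). It is monotone in $r$, so $r_\star$ can be found by bisection.

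**Theorem 1 (Exact rate; proof in Appendices B.3 and B.4).** *For all $\kappa_i>1$ and integers $K_i\ge1$:*

1. *$\mathcal E_T\ge r_\star^T$ for every $T$. For deterministic methods, this remains true when each $F_i$ must be the gradient of a $C^1$ function.*
2. *For every $r\in(r_\star,1)$, there are valid parameters satisfying (6).*

*Consequently, $\lim_{T\to\infty}\mathcal E_T^{1/T}=r_\star$.*

We now make the rate explicit. For $r\in(0,1)$, let $\theta_i>0$ solve
$$\tanh\frac{\theta_i}2\,\tanh\frac{K_i\theta_i}2=\frac{1-r}{1+r}.\tag{8}$$
As $r$ increases, $\theta_i$ decreases from $\infty$ to $0$. Hence exactly one value $r=\rho$ satisfies
$$\frac1n\sum_i(\kappa_i-1)\sinh^2\frac{\theta_i}2=1.\tag{9}$$
At that value, define
$$\beta_i:=(\kappa_i-1)\sinh\theta_i\sqrt{\frac{\sinh K_i\theta_i-K_i\sinh\theta_i}{\sinh K_i\theta_i+K_i\sinh\theta_i}}.$$
We call the clients *balanced* if $\beta_j\le\sum_{i\ne j}\beta_i$ for every $j$.

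**Theorem 2 (Optimal parameter choices; proof in Appendix B.5).** *The parameters*
$$b_i=\alpha_i,\qquad\tau_i=2\alpha_i\cosh\theta_i,\qquad c_{i,0}=\alpha_i\rho$$
*are valid and satisfy (6) with $r=\rho$. They give*
$$\eta_{i,k}=\frac{\kappa_i+1}{\kappa_i-1}\cdot\frac{\cosh\big((k-\frac{K_i-1}2)\theta_i\big)}{\cosh\big((k-\frac{K_i+1}2)\theta_i\big)}.$$
*Moreover, $r_\star\le\rho$, with equality if and only if the clients are balanced. In that case $\rho^T\le\mathcal E_T\le C\rho^T$, with $C$ independent of $T$.*

The theorem has several immediate consequences.

- Balance holds whenever each client with $K_i\ge2$ has a twin with the same $(\kappa_i,K_i)$.
- For $n\ge2$ clients with the same $(\kappa,K)$, equation (9) gives $e^{-\theta_i}=\zeta$. Hence
$$r_\star=\frac{\zeta+\zeta^K}{1+\zeta^{K+1}},\qquad\text{equivalently}\qquad\frac{1-r_\star}{1+r_\star}=\frac{\tanh\big(K\operatorname{artanh}\kappa^{-1/2}\big)}{\sqrt\kappa}.\tag{10}$$
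This is $\frac{\kappa-1}{\kappa+1}$ for $K=1$ and $\frac{\kappa-1}{\kappa+3}$ for $K=2$, and it tends to $\zeta$. For large $\kappa$, taking $\sqrt\kappa$ steps gives about 76% of the speed of unlimited local work. Taking $2\sqrt\kappa$ steps gives about 96%.
- In the same setting with $K\ge2$, the weights $\eta_{i,k}$ start below $1$ and end above $1$. Early steps move the shift toward the gradient, as the GradSkip coin does on average. Late steps move it away, which no coin can do.

The next result covers balanced and unbalanced clients alike.

**Theorem 3 (Cost of an allocation; proof in Appendix B.6).** *Let $\kappa_1=\kappa_{\max}$, $W=\frac1n\sum_i\frac{\kappa_i-1}{K_i}$ and $M=\frac1n\sum_{i\ge2}(\kappa_i-1)$. Then*
$$\max\Big\{1,\ \frac W2,\ \frac{\sqrt M}2\Big\}\le\frac1{1-r_\star}\le4+\frac W2+2\sqrt M.$$

Thus an allocation supports $O(\sqrt{\kappa_{\max}}\log\frac1\varepsilon)$ rounds as $\varepsilon\to0$ if and only if $\frac1n\sum_i\kappa_i/K_i=O(\sqrt{\kappa_{\max}})$. The synthetic experiments of Maranjyan et al. have a single ill-conditioned client. In that situation, enough local work by this client removes $\kappa_{\max}$ from the rate, even if all other clients take one step.

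## 4 ChebSkip+

Consider the inclusion $0\in F(x_\star)+\partial\psi(x_\star)$, where $\psi$ is proper, closed and convex. Assume that $F$ satisfies the sector inequality around $x_\star$ with constants $\mu<L$, and put $h_\star=F(x_\star)$.

### 4.1 Algorithm Description

Let $\rho$ be the number in (10). Define $V_k$ by (4) and (5), with $b=1$, $\tau=2\frac{\kappa+1}{\kappa-1}$ and $c_0=\rho$.

**Lemma 3 (Proof in Appendix C.1).** *There are $A,\nu>0$ and a linear combination $\ell(x,h)$ of $x$ and $h$ such that*
$$V_0=A\|x+\nu h\|^2+\|\ell(x,h)\|^2,\qquad\rho^2V_K=A\|x-\nu h\|^2+\|\ell(x,h)\|^2.$$

> **Algorithm 2: ChebSkip+**
>
> **Input:** any $x_0,h_0$.
>
> **For** $t=0,1,\dots$:
>
> 1. From $(x_t,h_t)$, take the $K$ local steps of Algorithm 1 to obtain $(\hat x,\hat h)$. Set $z=\hat x-\nu\hat h$.
> 2. Let $(x_{t+1},h_{t+1})$ solve
> $$x+\nu h=2\operatorname{prox}_{\nu\psi}(z)-z,\qquad\ell(x,h)=\ell(\hat x,\hat h).$$

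The linear system is invertible because $V_0$ is positive definite.

### 4.2 Special Cases

For $K=1$, $\rho$ is the rate of proximal gradient descent. As $K\to\infty$, it tends to the Peaceman–Rachford rate, although the resolvent of $F$ is never computed. When $\psi$ is the indicator of consensus, ChebSkip+ is a federated method that averages only one vector per round.

### 4.3 Convergence Theory

Call a method *linear* if its queries and output are linear combinations of earlier vectors. Its scalar coefficients and proximal parameters may be random, but they depend on the problem only through $\mu$ and $L$.

**Theorem 4 (Proof in Appendix C.2).** *The iterates of ChebSkip+ satisfy*
$$V_0(x_t-x_\star,h_t-h_\star)\le\left(\frac{\zeta+\zeta^K}{1+\zeta^{K+1}}\right)^{2t}V_0(x_0-x_\star,h_0-h_\star).$$
*No linear method that alternates $K$ evaluations of $F$ with one proximal step has a smaller worst-case rate.*

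## References

- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Y. Drori, A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming*, 2020.
- P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 2017.
- C. Guille-Escuret, B. Goujaud, A. Ibrahim, I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342, 2022.
- D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.
- L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 2016.
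- A. Maranjyan, M. Safaryan, P. Richtárik. GradSkip: communication-accelerated local gradient methods with better computational complexity. *TMLR*, 2025. arXiv:2210.16402.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- K. Mishchenko, G. Malinovsky, S. Stich, P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! ICML, 2022.
- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.
- J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.
- D. Pasechnyuk-Vilensky, M. Takáč. Heterogeneous-horizon exact-weight local SGD. arXiv:2604.24463, 2026.
- R. Pathak, M. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. NeurIPS, 2020.
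- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- S. Zhang, S. Choudhury, S. Stich, N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: unified analysis and local updates. ICLR, 2024. arXiv:2306.05100.

## A Limitations and Future Work

- Optimality is relative to Assumption 1, in high dimension. The upper bounds apply to smooth strongly convex losses, but momentum can do better on that smaller class. The lower bound for randomized methods uses operators that need not be gradients.
- Budgets are caps that hold in every round. The lower bound does not cover budgets that hold only in expectation, such as the geometric step counts of GradSkip.
- For unbalanced clients, $r_\star$ is given by a semidefinite program. We show that ChebSkip approaches it, but not that it attains it.
- We treat exact evaluations and report no experiments.

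## B Proofs for Section 3 (ChebSkip)

**Change of variables.** Let
$$S_i(x):=\frac{(L_i+\mu)x-2F_i(x)}{L_i-\mu}.$$
Expanding the square gives
$$\|S_i(x)-S_i(x_\star)\|^2-\|\Delta\|^2=\frac4{(L_i-\mu)^2}\langle g-\mu\Delta,\ g-L_i\Delta\rangle.$$
In the notation (4), $\sum_ih_i=0$ is equivalent to $x=\sum_i\alpha_is_i$. Thus Assumption 1 says exactly that
$$\|S_i(x)-S_i(x_\star)\|\le\|x-x_\star\|\ \text{ for all }i,x,\qquad x_\star=\sum_i\alpha_iS_i(x_\star).\tag{11}$$

**Gram matrices.** Let $\mathcal G_K(r)$ be the set of sums $G^1+\dots+G^K$ of positive semidefinite $2\times2$ matrices with
$$G^{k+1}_{22}\le G^k_{11}\quad(k<K),\qquad r^2G^1_{22}\le G^K_{11}.$$
This is a convex cone. It is closed because the trace of the sum bounds each summand.

The Gram matrix of a $(K,r)$-chain lies in $\mathcal G_K(r)$. Conversely, each element of $\mathcal G_K(r)$ is the Gram matrix of a chain in $\mathbb R^{2K}$. Two pairs with the same Gram matrix differ by an orthogonal map. So when $\dim E\ge2K$, a pair is a chain exactly when its Gram matrix lies in $\mathcal G_K(r)$. Since $E$ can always be enlarged, this gives the semidefinite description of hardness.

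### B.1 Proof of Lemma 1

Drop the index $i$ and set $\lambda_k=c_{k+1}-c_k$. By (5),
$$V_k=\frac{\|bx-c_ks\|^2}{c_k}+\lambda_k\|x\|^2,\qquad V_{k+1}=\frac{\|bx-c_ks\|^2}{c_k}+\lambda_k\|s\|^2.\tag{12}$$
The form $V_k$ is positive definite exactly when $c_k,\lambda_k>0$. In that case $V_{k+1}$ is positive definite too, because $b\ne0$.

Step (2) gives $x^+-\gamma h^+=x-\gamma F(x)$ and $x^+-x=-\gamma\eta(F(x)-h)$. For our $\gamma$ and $\eta$, these identities read
$$s^+=S(x),\qquad x^+-x=\frac{c_k}b(s^+-s).$$
So $bx-c_ks$ does not change during the step. Applying (12) to the errors, the left side of the claimed inequality minus the right side equals
$$\lambda_k\big(\|S(x)-S(x_\star)\|^2-\|x-x_\star\|^2\big)\le0.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

In the norm $(\sum_iV_{i,K_i})^{1/2}$, the server step is the orthogonal projection onto the subspace of tuples with a common $x$ and $\sum_ih_i=0$. This subspace contains $(x_\star,h_{i,\star})_i$. Using (6), the projection property and Lemma 1 in turn,
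$$\Psi_{t+1}\le r^2\sum_iV_{i,K_i}(x_{t+1}-x_\star,h_{i,t+1}-h_{i,\star})\le r^2\sum_iV_{i,K_i}(\hat x_i-x_\star,\hat h_i-h_{i,\star})\le r^2\Psi_t.\qquad\blacksquare$$

To bound $\mathcal E_T$, spend one round on the initialization $x_0=0$, $h_{i,0}=F_i(0)-\frac1n\sum_jF_j(0)$. Since $\|F_i(0)-h_{i,\star}\|\le L_i\|x_\star\|$, we have $\Psi_0=O(\|x_\star\|^2)$ uniformly in $d$. Therefore
$$\text{(6) implies }\ \mathcal E_T\le Cr^T,\ \text{ with $C$ independent of $T$}.\tag{13}$$

### B.3 Proof of Theorem 1, Part 1

Fix a hard $r$, with $E,x,s_i$ as in Definition 1. Fix $m>T$ and $R\in(0,1)$.

**Step 1 (Unrolling the chains).** In $H=E^m$, define
$$\xi=c\,(x,rx,\dots,r^{m-1}x),\qquad\sigma_i=c\,(s_i,rs_i,\dots,r^{m-1}s_i),$$
with $c$ chosen so that $\|\xi\|=R$. Then $\xi=\sum_i\alpha_i\sigma_i$.

For client $i$, split every copy of $E$ as in (7), and list the resulting $mK_i$ subspaces in order. Let $H_{i,j}$ be the sum of the first $j$ of them. For every $i$, the space $H_{i,tK_i}$ is $E^t$, the first $t$ copies of $E$.

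Let $\xi^j$ and $\sigma^j$ be the components of $\xi$ and $\sigma_i$ in this list. By (7), $\|\sigma^{j+1}\|\le\|\xi^j\|$ for all $j$, including at the boundaries between copies. With $\operatorname{soft}_\delta(a)=\operatorname{sign}(a)(|a|-\delta)_+$, define
$$A_i^\delta(y)=\sigma^1+\sum_{j<mK_i,\ \xi^j\ne0}\operatorname{soft}_\delta\!\left(\frac{\langle\xi^j,y\rangle}{\|\xi^j\|}\right)\frac{\sigma^{j+1}}{\|\xi^j\|}.$$
By orthogonality, $A_i^\delta$ is nonexpansive. Also $A_i^0(\xi)=\sigma_i$.

**Step 2 (The instance).** Let $U:H\to\mathbb R^d$ be a uniformly random linear isometry, and let $\Pi$ be the projection onto the unit ball. Define $F_i$ through
$$S_i(y)=(1-\delta)\,UA_i^\delta(U^\top\Pi y).$$
The map $\sum_i\alpha_iS_i$ is Lipschitz with constant at most $\sum_i\alpha_i<1$, and it moves $U\xi$ by $O(\delta)$. Hence its fixed point satisfies $\|x_\star-U\xi\|\le C'\delta$, with $C'$ independent of $\delta$, $U$ and $d$. So (11) holds, and $\|x_\star\|\le1$ for small $\delta$.

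**Step 3 (Each query reveals one subspace).** We may assume that each client uses its full budget and that the output lies in the unit ball. Consider an idealized run in which the answer to the $j$-th query of client $i$ keeps only the terms containing $\sigma^1,\dots,\sigma^j$. That answer depends only on the query and on $U|_{H_{i,j}}$.

By induction, the $j$-th query $y$ of client $i$ depends only on the seed and $U|_{H_{i,j-1}}$. The induction uses that all clients reach the same subspace $E^t$ at the end of round $t$. Likewise, the output depends only on the seed and $U|_{E^T}$.

Let $v\perp H_{i,j-1}$ be a unit vector. Given the seed and $U|_{H_{i,j-1}}$, the vector $Uv$ is uniform on the unit sphere of a subspace of dimension at least $d-\dim H$. Therefore
$$\mathbb P\big(|\langle Uv,\Pi y\rangle|>\delta\big)\le\frac1{\delta^2(d-\dim H)}.$$
Apply this to $v=\xi^l/\|\xi^l\|$ for all nonzero $\xi^l$ with $l\ge j$, and take a union bound over the queries. With probability tending to $1$ as $d\to\infty$, uniformly over methods, every omitted term is zero. On that event the true run equals the idealized run.

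**Step 4 (The remaining error).** Let $\xi'$ be the component of $\xi$ orthogonal to $E^T$. The same estimate shows that $|\langle U\xi',x_{\rm out}\rangle|\le\delta\|\xi'\|$ with probability tending to $1$. Then
$$\|x_{\rm out}-x_\star\|\ge\|\xi'\|-(1+C')\delta,\qquad\|\xi'\|^2=R^2\,\frac{r^{2T}-r^{2m}}{1-r^{2m}}.$$
Some fixed $U$ makes the expected error at least its average over $U$. Let $d\to\infty$, then $\delta\to0$, then $m\to\infty$ and $R\to1$. This gives $\mathcal E_T\ge r^T$ for every hard $r$.

**Step 5 (Gradients).** Run a deterministic method on such an instance. Let $y_l\ne x_\star$ be the distinct points queried by client $i$, and put $v_l=S_i(y_l)-S_i(x_\star)$. Then $\|v_l\|\le(1-\delta)\|y_l-x_\star\|$. Define the $C^1$ function
$$\Phi_i(y)=\langle S_i(x_\star),y\rangle+\sum_l\langle v_l,y-y_l\rangle\Big(1-\frac{\|y-y_l\|^2}{\varrho^2}\Big)_+^2.$$
Choose $\varrho<\delta\min_l\|y_l-x_\star\|$ so small that the supporting balls are disjoint.

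Inside ball $l$, put $a=\|y-y_l\|^2/\varrho^2$. The gradient of the bump is $v_l$ multiplied by a symmetric matrix with eigenvalues $(1-a)^2$ and $(1-a)(1-5a)$. Both lie in $[-1,1]$, so this gradient has norm at most $\|v_l\|\le\|y-x_\star\|$.

Thus $\nabla\Phi_i$ satisfies (11) and agrees with $S_i$ at $x_\star$ and at all queries. The losses $f_i=\frac{L_i+\mu}4\|\cdot\|^2-\frac{L_i-\mu}2\Phi_i$ produce the same run and have the same solution. $\blacksquare$

### B.4 Proof of Theorem 1, Part 2

Let $r\in(r_\star,1)$.

**Step 1 (Separation).** Let $\mathcal A$ be the set of tuples $(\operatorname{Gram}(x,s_i))_i$ with $x=\sum_i\alpha_is_i$ and $\sum_i\|s_i\|^2=1$. It is a linear image of the positive semidefinite $n\times n$ matrices of trace one, so it is compact and convex.

The set $\mathcal A$ does not meet $\prod_i\mathcal G_{K_i}(r)$. Indeed, a common point with $x\neq0$ would make $r$ hard, while $x=0$ would force all $s_i=0$.

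Strict separation gives quadratic forms $N_i(x,s)$, linear in the Gram matrix, such that $N_i\ge0$ on $\mathcal G_{K_i}(r)$ and $\sum_iN_i<0$ on $\mathcal A$. Add a small multiple of $\|x\|^2+\|s\|^2$ to each $N_i$, and then perturb it slightly. We may now also assume that $N_i$ is strictly positive on nonzero chains and has a nonzero cross term.

It suffices to find valid parameters with
$$V_{i,0}-r^2V_{i,K_i}=(1-r^2)N_i,\tag{14}$$
because summing (14) gives (6).

**Step 2 (Normal form).** Drop $i$ and write
$$N=w\big[(p-a)\|x\|^2-2\varsigma\langle x,s\rangle+a\|s\|^2\big],\qquad w>0,\quad\varsigma=\pm1.$$
For $|z|\le1$, the pair $(\mathbf 1,z\mathbf 1)$ in $\mathbb R^K$ is a chain. Taking $z=\varsigma$ gives $p>2$, so $p=2\cosh\theta$ with $\theta>0$. Taking $z=\varsigma e^{-\theta}$ gives $(1-e^{-2\theta})(e^\theta-a)>0$, so $a<e^\theta$.

**Step 3 (Choosing the first weight).** For $u_0\in I=[e^{-\theta},e^\theta]$, set $u_{k+1}=p-1/u_k$. This recursion maps $I$ into itself and fixes both endpoints. The function
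$$\Gamma(u_0)=\frac{u_0-r^2u_K}{1-r^2}$$
is continuous on $I$, and $\Gamma(e^\theta)=e^\theta>a$. We now find a point where $\Gamma<a$.

Let $\phi_0=1$ and $\phi_{k+1}=u_k\phi_k$, so that $p\phi_k=\phi_{k-1}+\phi_{k+1}$. If $\phi_K\ge r$, then $x^k=\phi_k$, $s^k=\varsigma\phi_{k-1}$ is a chain in $\mathbb R^K$. On this chain the sum defining $N$ telescopes:
$$0<N/w=u_K\phi_K^2-u_0+a(1-\phi_K^2).\tag{15}$$
As $u_0$ crosses $I$, the value $\phi_K$ runs from $e^{-K\theta}$ to $e^{K\theta}$. There are two cases.

- If $r\ge e^{-K\theta}$, choose $u_0$ with $\phi_K=r$. Then (15) says $\Gamma(u_0)<a$.
- If $r<e^{-K\theta}$, choose $u_0=e^{-\theta}$. Then (15) says $a>e^{-\theta}=\Gamma(u_0)$.

By the intermediate value theorem, $\Gamma(u_0)=a$ at some interior point of $I$.

Set $\tau=wp$, $b=\varsigma w$ and $c_0=wu_0$. Then $c_k=wu_k$, and (14) holds coefficient by coefficient. The parameters are valid because $u_0+1/u_0<p$.

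Finally, the limit in the theorem follows from Part 1 and (13). The fact that $0<r_\star<1$ is proved directly in Steps 1 and 2 of Appendix B.6. $\blacksquare$

### B.5 Proof of Theorem 2

For one client, put $\phi_k=\cosh\big((k-\frac{K+1}2)\theta\big)$ and $u_k=\phi_{k+1}/\phi_k$. Equation (8) is equivalent to $\phi_K=\rho\phi_0$. Since $\phi_k=\phi_{K+1-k}$,
$$u_0=\rho,\qquad u_K=1/\rho,\qquad u_k+1/u_{k-1}=2\cosh\theta.\tag{16}$$
Equation (9) is equivalent to $\sum_i\alpha_i\cosh\theta_i=1$.

**Step 1 (Upper bound).** By (16), $c_{i,k}=\alpha_iu_k$, which gives the stated weights. Strict log-convexity of $\cosh$ gives $u_1>u_0>0$, so the parameters are valid by (12). Since $c_{i,0}=\rho^2c_{i,K_i}$,
$$\sum_i(V_{i,0}-\rho^2V_{i,K_i})=2(1-\rho^2)\Big(\|x\|^2\sum_i\alpha_i\cosh\theta_i-\Big\langle x,\sum_i\alpha_is_i\Big\rangle\Big).$$
This vanishes when $x=\sum_i\alpha_is_i$. Thus (6) holds, and (13) together with Theorem 1, Part 1 gives $r_\star\le\rho$.

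**Step 2 (Balance is sufficient).** The pair $x^k=\phi_k$, $s^k=\phi_{k-1}$ is a $(K,\rho)$-chain in $\mathbb R^K$. With $\phi'_k=\sinh\big((k-\frac{K+1}2)\theta\big)$, we have
$$s=\cosh\theta\,\phi-\sinh\theta\,\phi'.$$
By symmetry, $\phi\perp\phi'$. Moreover $\|\phi\|^2-\|\phi'\|^2=K$ and $\|\phi\|^2+\|\phi'\|^2=\sinh K\theta/\sinh\theta$. So, after scaling to $\|x\|=1$, client $i$ has a chain with
$$\langle x,s_i\rangle=\cosh\theta_i,\qquad\|s_i-\cosh\theta_i\,x\|=\frac{\beta_i}{\kappa_i-1}.\tag{17}$$

If the clients are balanced, the $\beta_i$ are the side lengths of a closed planar polygon, possibly degenerate. So there are unit vectors $e_i\perp x$ with $\sum_i\beta_ie_i=0$. The vectors $s_i=\cosh\theta_i\,x+\frac{\beta_i}{\kappa_i-1}e_i$ satisfy (17) and $\sum_i\alpha_is_i=x$. Hence $\rho$ is hard.

**Step 3 (Balance is necessary).** Suppose $r_\star=\rho$. After normalizing $\|x\|=1$, the Gram matrices in the hardness conditions stay bounded as $r\uparrow\rho$. Passing to a limit shows that $\rho$ is hard. For each client, (7) and (16) give
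$$0\le\sum_{k=1}^K\frac{\|x^k-u_{k-1}s^k\|^2}{u_{k-1}}\le\sum_{k=1}^K\Big(\frac1{u_{k-1}}+u_k\Big)\|x^k\|^2-2\langle x,s\rangle=2\cosh\theta-2\langle x,s\rangle.$$
The right-hand sides, weighted by $\alpha_i$, sum to zero. So all these inequalities are equalities, which forces $x^k=u_{k-1}s^k$ and $\|s^{k+1}\|=\|x^k\|$.

The norms $\|x^k\|$ and $\|s^k\|$ are therefore those of the chain in Step 2, and (17) holds. The vectors $(\kappa_i-1)(s_i-\cosh\theta_i\,x)$ have lengths $\beta_i$ and sum to zero. The triangle inequality gives balance. $\blacksquare$

### B.6 Proof of Theorem 3

Put $w_i=(\kappa_i-1)/n$ and $\delta_i=s_i-x$. The relation $x=\sum_i\alpha_is_i$ becomes $\sum_iw_i\delta_i=2x$.

**Step 1 (Upper bound).** Let $r$ be hard, with $\|x\|=1$, and put $\epsilon=r^{-2}-1$. For one client and $k\ge2$,
$$\|x^k\|^2-\|x^{k-1}\|^2\le\|x^k\|^2-\|s^k\|^2\le2\|x^k\|\|\delta^k\|.$$
Summing and applying Cauchy–Schwarz gives $\|x^K\|^2\le\|x^j\|^2+2\|\delta\|$ for every $j$. Averaging over $j$ gives $\|x^K\|^2\le1/K+2\|\delta\|$. By (7), $\|s\|^2-1\le\epsilon\|x^K\|^2$. Therefore
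$$2\langle\delta_i,x\rangle+\|\delta_i\|^2\le\epsilon/K_i+2\epsilon\|\delta_i\|.$$
Multiply by $w_i$, sum, and use $w_1\|\delta_1\|\le2+\sum_{i\ge2}w_i\|\delta_i\|$:
$$4\le\epsilon(W+4)+\sum_{i\ge2}w_i\big(4\epsilon\|\delta_i\|-\|\delta_i\|^2\big)\le\epsilon(W+4)+4\epsilon^2M.$$
Hence $1/\epsilon\le1+W/4+\sqrt M$. The upper bound follows from $\frac1{1-r}\le\frac2{1-r^2}=2+\frac2\epsilon$.

**Step 2 (The term $W$).** The pair $x^k=r^{k/K}$, $s=r^{-1/K}x$ is a chain. So the solution $r\in(0,1)$ of $\sum_iw_i(r^{-1/K_i}-1)=2$ is hard. Since $r^{-1/K}-1\ge(1-r)/K$, it satisfies $(1-r)W\le2$.

**Step 3 (The term $M$).** We may assume $n\ge2$. Raise all budgets to $\max_iK_i$, and lower $L_1$ so that $w_1$ becomes $\min\{w_1,M\}$. Neither change increases $\mathcal E_T$, so by Theorem 1 neither increases $r_\star$.

Now all $\theta_i$ equal some $\theta$, and $\beta_i$ is proportional to $w_i$. The modified clients are therefore balanced. By (8) and (9), their rate satisfies
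$$\frac{1-\rho}2\le\frac{1-\rho}{1+\rho}\le\sinh\frac\theta2\le\frac1{\sqrt M}.\qquad\blacksquare$$

## C Proofs for Section 4 (ChebSkip+)

### C.1 Proof of Lemma 3

As in Appendix B.5, the parameters are valid and $c_K=1/\rho$. Hence
$$V_0-\rho^2V_K=(1-\rho^2)\big(\tau\|x\|^2-2\langle x,s\rangle\big)=\frac{4(1-\rho^2)}{L-\mu}\langle x,h\rangle.$$
So, in the variables $(x,h)$, the positive definite forms $V_0$ and $\rho^2V_K$ have the same diagonal entries $P^2,Q^2$, with $P,Q>0$. Their off-diagonal entries are $PQ\cos a$ and $PQ\cos a'$ for some $0<a<a'<\pi$.

Put $\omega=(a'+a)/2$ and $\omega'=(a'-a)/2$. The addition formulas for the cosine give both identities with
$$A=P^2\sin^2\omega,\qquad\nu=\frac{Q\sin\omega'}{P\sin\omega},\qquad\ell(x,h)=P\cos\omega\;x+Q\cos\omega'\;h.\qquad\blacksquare$$

### C.2 Proof of Theorem 4

The map $2\operatorname{prox}_{\nu\psi}-\mathrm{Id}$ is nonexpansive. It sends $x_\star-\nu h_\star$ to $x_\star+\nu h_\star$, because $-h_\star\in\partial\psi(x_\star)$. Lemma 3 and then Lemma 1 give
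$$V_0(x_{t+1}-x_\star,h_{t+1}-h_\star)\le\rho^2V_K(\hat x-x_\star,\hat h-h_\star)\le\rho^2V_0(x_t-x_\star,h_t-h_\star).$$

For optimality, take $F(x_1,x_2)=(F_1(x_1),F_2(x_2))$, and let $\psi$ be the indicator of $x_1=x_2$. If $F_1,F_2$ satisfy Assumption 1 with $L_1=L_2=L$, then $F$ satisfies the sector inequality around the solution $(x_\star,x_\star)$. In a linear method, the two blocks interact only through the proximal step. The method is therefore a two-client method with budgets $(K,K)$, and by Theorems 1 and 2 its rate is at least the number in (10). $\blacksquare$
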